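# REDUCING QUANTILE-BASED SELECTION TO SELECTION AMONG NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how to select the system with the largest quantile, with a guarantee, when nothing is known about the output distributions except that the quantiles are unique. We construct a sequential rule that converts samples from any such distribution into one nearly normal observation, centered at the quantile and with a prescribed standard deviation $\sigma$. The total variation error is at most $\sigma^\gamma$, for any chosen $\gamma>0$. If the density is smooth and positive at the quantile, then as $\sigma\to0$ the expected sample size matches the central limit theorem to first order when $\gamma<2$, and is $\sigma^{-(4+\gamma)/3+o(1)}$ when $\gamma>2$. Both costs are optimal. If the quantile lies in a known interval, the observation can be made exactly normal. For smooth distributions we then find the optimal sample size in probability, although its mean must be infinite. As a consequence, procedures for normal means with known variances and bounded sample sizes have distribution-free counterparts for quantiles. For smooth systems and any fixed confidence level, the least expected sample sizes in the two problems agree to first order as the tolerance and the gaps shrink together.

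## 1 INTRODUCTION

Suppose that finitely many stochastic systems can be sampled sequentially, and that the best system is the one whose output has the largest $p$th quantile. Shin, Broadie, and Zeevi (2016) study how to allocate samples in this problem. For smooth distributions and small gaps, they approximate it by a normal means problem in which a system with quantile $\xi$ and density $f$ has variance $p(1-p)/f(\xi)^2$. Their guarantees for the resulting dynamic policy concern its limiting sampling proportions. They do not bound its probability of selecting a wrong system.

A similar difficulty runs through ranking and selection (R&S). The classical procedures, such as those of Bechhofer (1954) and Paulson (1964), give guarantees for normal observations; see Kim and Nelson (2006). A sample quantile is only approximately normal, its variance involves an unknown density, and no sample size makes the approximation accurate for all distributions.

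Our objective is to determine whether the quantile problem can be rigorously reduced to the normal one, and at what cost. We study *normalizers*: sequential rules that sample one system and return a variable whose law is, or is close to, $\mathcal N(\xi,\sigma^2)$. Their accuracy must hold for every distribution with a unique $p$th quantile. Smoothness is used only to evaluate their cost. There are three results.

1. **Cost of accuracy (Theorem 1).** Suppose the density is smooth and positive at $\xi$, and let $\sigma\to0$. Total variation error $\sigma^\gamma$ then costs $(1+o(1))p(1-p)/(f(\xi)\sigma)^2$ samples in expectation if $\gamma<2$, and $\sigma^{-(4+\gamma)/3+o(1)}$ if $\gamma>2$. No rule does better.
2. **Exact normality (Theorem 2).** If $\xi$ lies in a known interval, the error can be zero. For smooth or integer-valued outputs, the optimal sample size in probability is given by a large deviations formula. The known interval cannot be dispensed with, and at smooth distributions with $\xi$ inside it the expected sample size must be infinite.
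3. **Selection (Theorem 3).** Every normal-theory procedure with a bounded number of queries transfers to quantiles, and for smooth systems it keeps its first-order cost. Fix the number of systems and the confidence level, and let the gaps shrink in proportion to the tolerance. The least cost of a distribution-free guarantee is then, to first order, the least cost with normal outputs and known variances.

Sample sizes here are random, and the cost statements are asymptotic, with constants that we have not tuned for practice. We make no claim about fixed-budget error exponents, for which there are negative results already for means (Goldberger 2026).

In the R&S literature, Bekki et al. (2007), Batur and Choobineh (2010), and Lee and Nelson (2014) treat quantiles through normal or bootstrap approximations. Exact distribution-free methods go back to Farrell (1966) for fixed-width intervals and to Rizvi and Sobel (1967) for subset selection among ordered distributions. The closest modern results are those of Howard and Ramdas (2022), whose sequential procedures are valid in finite samples, and of Agrawal, Koolen, and Juneja (2021), who obtain optimal costs as the error probability tends to zero. To our knowledge, these approaches have not been shown to attain normal-theory sample sizes at a fixed confidence level. Sampling sequentially to remove a nuisance parameter is the idea of Stein (1945). For means of unrestricted distributions no analogue of our results is possible (Bahadur and Savage 1956).

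Our constructions draw on several other sources. The exponent $3/4$ below is that of Bahadur (1966). Randomized telescoping follows Rhee and Glynn (2015) and Blanchet, Glynn, and Pei (2019), who estimate smooth quantiles without bias. The exact rule uses Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005; Huber 2016). Holtz, Nazarov, and Peres (2011) relate the running time of such factories to polynomial approximation, an idea behind one of our lower bounds. Reductions to Gaussian experiments are known for smoothness classes (Nussbaum 1996) and, by rejection sampling, for certain parametric families (Lou, Bresler, and Pananjady 2024).

Section 2 sets up the model. Section 3 presents the normalizers and their optimality, and Section 4 applies them to selection. Proofs are collected in the Appendix.

## 2 FORMULATION

### 2.1 Model Primitives

Fix $p\in(0,1)$. Each of $k\ge 2$ independent systems produces i.i.d. real outputs. Until Section 4 we consider one system, with distribution function $F$, quantile function $Q(u)=\inf\{x:F(x)\ge u\}$, and $p$th quantile $\xi=\xi(F)=Q(p)$. We use two conditions.

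**(F1)** $Q$ is continuous at $p$. Equivalently, $\xi$ is the only solution of $F(x-)\le p\le F(x)$.

**(F2)** $Q$ is continuous near $p$, and $Q(u)=\xi+s_F(u-p)+O((u-p)^2)$ for some $s_F\ge0$.

Let $\mathcal F$ be the class of all distributions satisfying (F1). Condition (F2) holds with $s_F=1/f(\xi)$ if $F$ has a positive continuous density near $\xi$ that is differentiable at $\xi$; this is what "smooth" means above. It holds with $s_F=0$ for every integer-valued distribution in $\mathcal F$. Under (F2), put

$$v(F)=p(1-p)s_F^2. \tag{1}$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. The notation $\tilde O$ hides powers of the logarithm of the asymptotic parameter, which is $m$ or $1/\sigma$. A quantity is *negligible* if it decays faster than every power of that parameter. Constants in statements about accuracy never depend on $F$. Constants in statements under (F2) may.

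### 2.2 Order Statistic Preliminaries

Attach to each observation $X$ an independent uniform variable $V$, and rank observations lexicographically by $(X,V)$. The variable $U=F(X-)+V(F(X)-F(X-))$ is uniform, and $X=Q(U)$ almost surely. The $U$'s are not observed, but their order is the observed ranking.

The *bracketing rule* with parameters $(m,\eta)$ examines the first $n$ new observations for $n=m,m+1,\ldots$. It stops when the sample quantiles at levels $p\pm n^{-1/4}$ differ by at most $\eta$, and returns the lower one. This rule is reliable but expensive, so we use it only when a test of local linearity fails. For large $m$, let

$$w_m=m^{-1/2}\log m,\qquad \eta_m=m^{-3/4}\log^3m. \tag{2}$$

**Algorithm 1** (Anchor of order $m$)

1. Take $m$ observations. Let $r=\lceil pm\rceil$ and $b=\lceil mw_m\rceil$. Keep the observation of rank $r$ as the *reference*.
2. Set $x=X_{(r)}$ and $s=m(X_{(r+b)}-X_{(r-b)})/(2b)$. Return $(x,s)$ if
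$$s\le\log m\quad\text{and}\quad |X_{(r+i)}-x-si/m|\le\eta_m/2\ \text{ for all } |i|\le b. \tag{3}$$
3. Otherwise return $s=0$, with $x$ given by the bracketing rule $(m,\eta_m)$.

Let $u=U_{(r)}$. Given the anchor, a new observation ranks below the reference with probability $u$. If $\hat u$ is the fraction of a new sample that does so, then

$$\hat\theta=x+s(p-\hat u)\quad\text{is unbiased for}\quad\theta=x+s(p-u). \tag{4}$$

Call the anchor *good* if $|u-p|\le w_m$ and $|\theta-\xi|\le\eta_m$.

**Proposition 1** (Certified linearization) For every $F\in\mathcal F$, Algorithm 1 stops almost surely. The probability that its anchor is not good is negligible, uniformly over $\mathcal F$. Under (F2), its expected sample size is $m+o(1)$ and $\mathsf E(s-s_F)^2=\tilde O(m^{-1/2})$.

Under (F2), then, about $m$ samples replace the quantile by an affine function of a Bernoulli parameter, with an error far below $m^{-1/2}$. The rule need not know that (F2) holds, because (3) and the monotonicity of $Q$ certify the error.

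### 2.3 Problem Formulation

**Definition 1** (Normalizer) Consider a randomized sequential rule that takes $N$ observations and returns a real number $Y$. It is a *$(\sigma,\varepsilon)$-normalizer* on a class of distributions if, for every $F$ in the class, $N<\infty$ almost surely and

$$d_{\rm TV}\big(\mathcal L_F(Y),\ \mathcal N(\xi(F),\sigma^2)\big)\le\varepsilon. \tag{5}$$

It is *exact* if $\varepsilon=0$.

We seek to minimize $N$ as $\sigma\to0$. Our algorithms are described for $\sigma\le\sigma_0$, where $\sigma_0$ depends only on $p$ and the accuracy exponent $\gamma$. For larger $\sigma$, run them at $\sigma_0$ and add independent normal noise.

**Remark 1** (Need for sequential sampling) No rule with bounded $N$ satisfies (5) on $\mathcal F$ with $\varepsilon<1/2$. Put mass $p\pm t$ at $0$ and the rest at a distant point. The two sample laws merge as $t\to0$, while the two normal targets are almost singular.

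## 3 PROPOSED POLICIES AND MAIN THEORETICAL RESULTS

### 3.1 A Basic Approach

Let $\lambda=\log(1/\sigma)$, and compute an anchor of order $m=\lceil\sigma^{-2}/\lambda\rceil$. Set

$$n=m+\lceil(1+1/\lambda)p(1-p)s^2\sigma^{-2}\rceil,\qquad \tau^2=\sigma^2-\frac{p(1-p)s^2}{n}\ \ge\ \frac{\sigma^2}{\lambda+1}. \tag{6}$$

A *basic draw* computes $\hat\theta$ from $n$ new observations and returns

$$Y=\hat\theta+\tau W, \tag{7}$$

where $W$ is an independent standard normal variable. Given the anchor, let $g$ be the density of $(Y-\theta)/\sigma$, and put $\omega=u-p$ and $\beta=(\xi-\theta)/\sigma$. The target density on this scale is $\phi(z-\beta)$. For a good anchor, $\omega=\tilde O(\sigma)$ and $\beta=\tilde O(\sigma^{1/2})$.

**Proposition 2** (Error of a basic draw) Fix an integer $K\ge1$. There is a polynomial $H(z,\omega,\beta)$, computable from $p$, $\sigma$, and $s$, whose degree and coefficients are bounded in terms of $p$ and $K$. Each of its monomials contains $\omega$ or $\beta$, or has coefficient $\tilde O(\sigma)$. Uniformly over $\mathcal F$ and over good anchors,

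$$\sup_{|z|\le\lambda}\big|g(z)(1+H(z,\omega,\beta))-\phi(z-\beta)\big|=\tilde O(\sigma^K), \tag{8}$$

$$\sup_z|g(z)-\phi(z-\beta)|=\tilde O(\sigma^{1/2}), \tag{9}$$

and the mass of $g$ outside $[-\lambda,\lambda]$ is negligible.

A basic draw is therefore already a normalizer, with error $\tilde O(\sigma^{1/2})$. The next two subsections improve on it.

### 3.2 Approach for Higher Accuracy

By (8), it suffices to multiply the density of a basic draw by $1+H$. The quantities $z$ and $\omega$ are easy to estimate without bias, but $\beta$ is not. We estimate it by telescoping over anchors of increasing order.

Fix $\gamma>0$. Let $m_\ell=2^\ell m$, and let $L\ge1$ be the least integer with $m_L\ge\sigma^{-4(1+\gamma)/3}e^{\sqrt\lambda}$. A *correction* $Z$ is generated as follows.

- Draw $\ell\in\{0,\ldots,L-1\}$ with probability $\pi_\ell\propto2^{-3\ell/4}$.
- Take a new anchor of order $m_\ell$, or the initial anchor if $\ell=0$. Take also a new anchor of order $m_{\ell+1}$, whose quantities are marked with primes.
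- From one common sample of size $\lceil m_\ell+m_\ell^{3/2}(s-s')^2\rceil$, compute $\Delta=\hat\theta'-\hat\theta$.
- Clip $\Delta$ to $[-3\eta_{m_\ell},3\eta_{m_\ell}]$, and divide by $\pi_\ell$ to obtain $Z$.

**Proposition 3** (Bounded correction) Let $\varepsilon_0=\sigma^\gamma e^{-3\sqrt\lambda/4}$. Always $|Z|=\tilde O(\sigma^{3/2})$. Given a good initial anchor, $\mathsf E(Z/\sigma)=\beta+\tilde O(\varepsilon_0)$, uniformly over $\mathcal F$. Under (F2), the expected sample size of a correction, averaged also over the initial anchor, is $\tilde O(m^{3/4}m_L^{1/4})$.

**Algorithm 2** (Parameters $\sigma,\gamma$)

1. Compute an anchor of order $m$. Set $q=\sigma^{1/2}e^{\sqrt\lambda}$ and $K=\lfloor\gamma\rfloor+1$.
2. With probability $1-q$, return a basic draw.
3. Otherwise, keep the anchor and repeat the following until a candidate is accepted.
   - Generate a basic draw $Y$ as the candidate.
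   - In each monomial of $H$, replace every factor $z$, $\omega$, or $\beta$ by its own independent copy of $(Y-\hat\theta)/\sigma$, $\hat u-p$, or $Z/\sigma$, respectively. Each $\hat\theta$ or $\hat u$ uses $n$ new observations.
   - Clip the result to $[-q/2,q/2]$, call it $\hat H$, and accept $Y$ with probability $(1+\hat H/q)/2$.

**Theorem 1** (Optimal expected cost of accuracy) Fix $\gamma>0$.

(a) For every $\sigma>0$, Algorithm 2 is a $(\sigma,\sigma^\gamma)$-normalizer on $\mathcal F$. If $F$ satisfies (F2), then as $\sigma\to0$,

$$\mathsf E_FN\le(v(F)+o(1))\,\sigma^{-2}+\sigma^{-(4+\gamma)/3-o(1)}. \tag{10}$$

(b) If $F$ satisfies (F2) with $s_F>0$, then every family of $(\sigma,\sigma^\gamma)$-normalizers on $\mathcal F$ has

$$\mathsf E_FN\ge\max\big\{(v(F)-o(1))\,\sigma^{-2},\ \sigma^{-(4+\gamma)/3+o(1)}\big\}. \tag{11}$$

In terms of the central limit sample size $n_*=v(F)/\sigma^2$, a distribution-free error of order $n_*^{-c}$ costs nothing to first order when $c<1$. It costs a polynomial factor when $c>1$.

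**Remark 2** (Origin of the exponent) Informally, error $\varepsilon$ requires centering the output to within $\sigma\varepsilon$. This takes an anchor of order $(\sigma\varepsilon)^{-4/3}$, which is needed only with probability about $\varepsilon$. The product $\sigma^{-4/3}\varepsilon^{-1/3}$ is the second term in (10).

### 3.3 Approach for Exact Normality

Let $\mathcal F_0=\{F\in\mathcal F:\xi(F)\in[0,1]\}$. Write $d(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$, and define

$$v^*(F)=\sup_{0<y<1,\ y\ne\xi}\ \frac{(y-\xi)^2}{2\,d(F(y),p)}. \tag{12}$$

The divergence in (12) is the rate function of the sample quantile with its arguments reversed.

A *trial* computes an anchor of order $m$, opens a new stream of observations, and forms a basic draw $Y$ from the first $n$ of them. Let $\hat F_t$ be the empirical distribution of the first $t$ observations of this stream, and let $J_t(y)=\min\{d(a,p):\hat F_t(y-)\le a\le\hat F_t(y)\}$. The value $Y$ is *cleared* at time $t$ if

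$$tJ_t(y)\ge\frac{(Y-y)^2}{2\sigma^2}+3\log\lambda\quad\text{for all }y\in[0,1]\text{ with }|Y-y|>\lambda^{1/4}\sigma. \tag{13}$$

The trial checks (13) at $t=m,2m,\ldots,\lfloor\lambda^2\rfloor m$ and stops at the first clearance. It *succeeds* if $Y$ is cleared, $|Y|\le2$, and an independent coin with probability $1-2/\lambda$ shows heads. Let $\psi$ be the sub-probability density of $Y$ on the event of success.

**Proposition 4** (Domination and completion) For all sufficiently small $\sigma$, depending only on $p$, and every $F\in\mathcal F_0$,

$$\psi(y)\le(1-1/\lambda)\,\phi_\sigma(y-\xi)\quad\text{for all }y. \tag{14}$$

Moreover, there is a sampling rule, not depending on $F$, that stops almost surely and returns a draw from the density proportional to $\phi_\sigma(y-\xi)-\psi(y)$.

**Algorithm 3** (Parameter $\sigma$)

1. Run one trial. If it succeeds, return $Y$.
2. Otherwise return a draw from the rule in Proposition 4, using new observations.

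**Theorem 2** (Optimal cost of exact normality)

(a) For every $\sigma>0$, Algorithm 3 is an exact normalizer on $\mathcal F_0$. If $F\in\mathcal F_0$ satisfies (F2), then $v(F)\le v^*(F)<\infty$ and $\sigma^2N\to v^*(F)$ in probability as $\sigma\to0$.

(b) For every family of exact normalizers on $\mathcal F_0$, every $F\in\mathcal F_0$, and every $0<c<v^*(F)$, we have $\mathsf P_F(\sigma^2N\le c)\to0$.

(c) There is no exact normalizer on $\mathcal F$. Every exact normalizer on $\mathcal F_0$ with $\sigma\le1$ has $\mathsf E_FN=\infty$ whenever $F$ satisfies (F2) with $s_F>0$ and $0<\xi<1$.

**Example 1** (Uniform and binary outputs) For the median of the uniform distribution on $[0,1]$, Pinsker's inequality gives $v^*=v=1/4$. Exact normality then costs nothing to first order, in probability. For outputs in $\{0,1\}$ with $\mathsf P(X=0)=a\ne p$, we have $v=0$ and $v^*=1/(2d(a,p))$.

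**Remark 3** (Ordinal comparisons) A strictly increasing continuous map of the line into $(0,1)$ preserves (F1) and the order of the quantiles. Applying it before Algorithm 3 turns any comparison of unique quantiles into a comparison of normal means with known variances. Tolerances are then measured on the transformed scale.

## 4 COMPARISON WITH NORMAL-THEORY BENCHMARKS

### 4.1 Benchmark Procedures

A *normal-theory procedure* makes at most $R$ queries, for some finite $R$, and then a decision. Each query names a system $j$ and a standard deviation $\varsigma>0$ from a finite menu, and may depend on earlier answers and on randomization. The answer is an independent $\mathcal N(\mu_j,\varsigma^2)$ variable. Its *price* is $v_j/\varsigma^2$, the number of normal observations of variance $v_j$ that give the same precision.

A procedure that selects a system $J$ is *$\alpha$-valid* if $\mathsf P(\mu_J<\max_j\mu_j-1)\le\alpha$ for every $\boldsymbol\mu\in\mathbb R^k$. Let $C_\alpha(\boldsymbol\mu,\boldsymbol v)$ be the infimum of the expected price at $\boldsymbol\mu$ over all $\alpha$-valid procedures.

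A policy for the quantile problem is *$(\delta,\alpha)$-valid* if, for all $F_1,\ldots,F_k\in\mathcal F$, it stops almost surely and $\mathsf P(\xi_J<\max_j\xi_j-\delta)\le\alpha$.

### 4.2 Agreement of the Two Problems

To *transfer* a procedure, answer each query $(j,\varsigma)$ by $Y/\delta$, where $Y$ is a new output of Algorithm 2 on system $j$ with $\sigma=\delta\varsigma$ and a fixed $\gamma\in(0,2)$.

**Theorem 3** (Transfer and optimality)

(a) For every $\delta>0$ and all $F_1,\ldots,F_k\in\mathcal F$, the joint law of the queries, answers, and decision of a transferred procedure is within $R(\delta\varsigma_{\max})^\gamma$, in total variation, of its normal-theory law at $\mu_j=\xi_j/\delta$. If all $F_j\in\mathcal F_0$ and Algorithm 3 is used instead, the two laws are equal.

For (b) and (c), fix $\boldsymbol\mu\in\mathbb R^k$ and distributions $F_j$ satisfying (F2), with $\xi(F_j)=0$ and $v_j=v(F_j)>0$. Let system $j$ have distribution $F_j(\cdot-\delta\mu_j)$, and let $T$ be the total sample size.

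(b) For every procedure transferred with Algorithm 2, $\delta^2\,\mathsf ET$ converges as $\delta\to0$ to its expected price at $\boldsymbol\mu$.

(c) For every $\alpha\in(0,1)$,

$$\lim_{\delta\to0}\ \delta^2\inf\{\mathsf E^\pi T:\pi\text{ is }(\delta,\alpha)\text{-valid}\}=C_\alpha(\boldsymbol\mu,\boldsymbol v). \tag{15}$$

Parts (a) and (b) place no restriction on the decision, so they also cover subset selection, ranking, and simultaneous confidence intervals. On both sides of (15) the rule may be tuned to the configuration, but must be valid at all others.

**Example 2** (Bechhofer's rule for quantiles) Let $\alpha<1-1/k$, and let $h_\alpha$ solve $\mathsf P(\max_{j<k}W_j-W_k\le h_\alpha)=1-\alpha$ for independent standard normal $W_j$. Querying each system once with $\varsigma=1/h_\alpha$ and selecting the largest answer is $\alpha$-valid. For $\delta<\alpha h_\alpha/k$, transfer this rule with $\gamma=1$ at level $\alpha-k\delta/h_\alpha$. The resulting policy is $(\delta,\alpha)$-valid and uses no prior information about the distributions. From a smooth system $j$ it takes, in expectation,

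$$(1+o(1))\,\frac{h_\alpha^2\,p(1-p)}{f_j(\xi_j)^2\,\delta^2}$$

samples. This is the number prescribed by the normal approximation when the density is known.

## A PROOFS

### A.1 Proof of Proposition 1

Consider first the bracketing rule. By Hoeffding's inequality, except with probability $4e^{-2\sqrt n}$, the sample quantiles of $n$ uniforms at levels $p\pm n^{-1/4}$ are within $n^{-1/4}$ of those levels. The bracket then contains $\xi$ and lies in $[Q(p-2n^{-1/4}),Q(p+2n^{-1/4})]$. Under (F1) the rule therefore stops almost surely, and errs by more than $\eta$ with probability at most $\sum_{n\ge m}4e^{-2\sqrt n}$. Under (F2) its expected sample size is $O(m+\eta^{-4})$.

Let $\zeta=m^{-3/4}\log^{3/2}m$, and let $E$ be the event

$$|u-p|\le w_m/2,\qquad |U_{(r+i)}-u-i/m|\le\zeta\ \text{ for all }|i|\le b.$$

The spacing $|U_{(r+i)}-u|$ has the law of $U_{(|i|)}$. Violating its bound requires a binomial variable with variance $O(b)$ to deviate from its mean by $m\zeta$. Hoeffding's and Bernstein's inequalities give $\mathsf P(E^c)\le Cme^{-c\log^2m}$, which is negligible.

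On $E$ we have $U_{(r-b)}<p<U_{(r+b)}$. Hence some $-b\le i<b$ has $U_{(r+i)}\le p\le U_{(r+i+1)}$, so that

$$X_{(r+i)}\le\xi\le X_{(r+i+1)},\qquad i/m-\zeta\le p-u\le(i+1)/m+\zeta.$$

If (3) holds, these give $|\theta-\xi|\le\eta_m/2+(\zeta+1/m)\log m\le\eta_m$ for large $m$. If (3) fails, then $\theta=x$ and the bound for the bracketing rule applies.

Under (F2), on $E$ we have $X_{(r+i)}-X_{(r)}=s_Fi/m+O(\zeta)$ uniformly in $|i|\le b$, because $w_m^2=o(\zeta)$. Thus $s=s_F+O(\zeta/w_m)$, and the residuals in (3) are $O(\zeta)=o(\eta_m)$. For large $m$, step 3 is therefore reached only on $E^c$. That step has polynomial expected cost, and always $0\le s\le\log m$. The last two claims follow. ∎

### A.2 Proof of Proposition 2

Put $\varrho=s/(n\sigma)$ and $a=n\varrho^2$. By (6), $a\le1/(p(1-p))$ and $\varrho=\tilde O(\sigma)$. Given the anchor,

$$\frac{Y-\theta}{\sigma}=-\varrho\sum_{j=1}^n(B_j-u)+\frac\tau\sigma W,$$

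where the $B_j$ are independent Bernoulli$(u)$ variables. This is sub-Gaussian with a parameter depending only on $p$, which proves the tail claim.

Let $c_j(u)$ be the $j$th Bernoulli cumulant, a polynomial in $u=p+\omega$. For $|t|\le\lambda^2$, the characteristic function of $g$ is $e^{-t^2/2+S(t)}$, where

$$S(t)=a\Big[(c_2(u)-c_2(p))\frac{(\mathrm it)^2}{2}+\sum_{j\ge3}c_j(u)\varrho^{j-2}\frac{(-\mathrm it)^j}{j!}\Big]=\tilde O(\sigma).$$

Truncate this series after $j=K+1$, and the exponential series of $S$ after order $K-1$. The error on $|t|\le\lambda^2$ is $\tilde O(\sigma^K)$.

Outside that range the characteristic function is bounded by $e^{-t^2/(2\lambda+2)}$. Its integral there is negligible, as is that of the approximation. Fourier inversion gives, uniformly in $z$,

$$g(z)=\phi(z)(1+H_0(z,\omega))+\tilde O(\sigma^K),$$

where $H_0$ is a polynomial each of whose terms has a factor $\omega$ or $\varrho$. Taking $K=1$, for which $H_0=0$, proves (9).

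On $|z|\le\lambda$ we have $H_0=\tilde O(\sigma)$. Also $\phi(z-\beta)=\phi(z)e^{\beta z-\beta^2/2}$, with exponent $\tilde O(\sigma^{1/2})$. Hence

$$1+H=\sum_{j=0}^{K-1}(-H_0)^j\cdot\sum_{j=0}^{2K-1}\frac{(\beta z-\beta^2/2)^j}{j!}$$

satisfies (8) and has the stated form. ∎

### A.3 Proof of Proposition 3

Note that $L=O(\lambda)$ and $\log m_\ell\asymp\lambda$. The bound on $Z$ follows from $3\eta_{m_\ell}/\pi_\ell=\tilde O(m^{-3/4})$.

Fix $\ell$ and two good anchors. Then $\Delta$ has mean $\theta'-\theta$, whose absolute value is at most $2\eta_{m_\ell}$. Up to an additive constant, $\Delta$ is an average of independent copies of

$$(s-s')\mathbf 1\{U<u\}+s'\big(\mathbf 1\{U<u\}-\mathbf 1\{U<u'\}\big).$$

These are $O(\lambda)$ and have variance at most $2(s-s')^2+4s'^2w_{m_\ell}$. The chosen sample size gives $\operatorname{Var}\Delta=O(m_\ell^{-3/2}\log^3m_\ell)$. By Bernstein's inequality, $\Delta$ deviates from its mean by more than $\eta_{m_\ell}$ with probability at most $2e^{-c\log^3m_\ell}$. Since $|\Delta|=O(\lambda)$, clipping changes its mean negligibly.

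Let $\bar\theta_0$ be the value of $\theta$ for the initial anchor. For $\ell\ge1$, let $\bar\theta_\ell$ be the mean of $\theta$ for an anchor of order $m_\ell$ conditioned to be good. Bad anchors have negligible probability and the clipped variable is bounded, so its mean is $\bar\theta_{\ell+1}-\bar\theta_\ell$ up to a negligible error.

Summing over $\ell$ gives $\mathsf EZ=\bar\theta_L-\bar\theta_0$ up to a negligible error. Moreover $|\bar\theta_L-\xi|\le\eta_{m_L}=\tilde O(\sigma\varepsilon_0)$.

Under (F2), Proposition 1 gives $\mathsf E(s-s')^2=\tilde O(m_\ell^{-1/2})$, so level $\ell$ costs $\tilde O(m_\ell)$ in expectation. Finally, $\sum_\ell\pi_\ell m_\ell=O(m^{3/4}m_L^{1/4})$. ∎

### A.4 Proof of Theorem 1(a)

*Accuracy.* Condition on a good anchor. Let $\bar H(z)$ be the mean of $\hat H$ given that the candidate equals $\theta+\sigma z$.

Suppose $|z|\le\lambda$. By independence and Proposition 3, the estimate before clipping has mean $H(z,\omega,\beta)+\tilde O(\varepsilon_0)$. Except with negligible probability, every $\hat u$ is within $\lambda/\sqrt n$ of $u$. The estimates of $z$, $\omega$, and $\beta$ are then $O(\lambda)$, $\tilde O(\sigma)$, and $\tilde O(\sigma^{1/2})$. By the form of $H$, its estimate is then $\tilde O(\sigma^{1/2})\le q/2$. The estimate is always bounded by a fixed power of $1/\sigma$, so clipping has a negligible effect on the mean.

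Thus $\bar H=H+\tilde O(\varepsilon_0)$ on $[-\lambda,\lambda]$, while $|\bar H|\le q/2$ everywhere. Proposition 2 gives

$$\int|g(z)(1+\bar H(z))-\phi(z-\beta)|\,dz=\tilde O(\varepsilon_0).$$

In particular $|\int g\bar H|=\tilde O(\varepsilon_0)$. The standardized output has density

$$(1-q)g+\frac{g\,(q+\bar H)}{c},\qquad c=1+\frac1q\int g\bar H.$$

Its $L^1$ distance from $g(1+\bar H)$ is $q|1-c|=|\int g\bar H|$. Adding the probability of a bad anchor, the total error is $\tilde O(\varepsilon_0)$. This is at most $\sigma^\gamma$ for $\sigma\le\sigma_0(p,\gamma)$.

*Cost.* By Proposition 1 and (6), the anchor and one basic draw cost $(v(F)+o(1))\sigma^{-2}$ in expectation. Given any anchor, the rounds of step 3 are i.i.d. and accept with probability at least $1/4$. Each uses a bounded number of corrections and of samples of size $n$. By Wald's identity and Proposition 3, step 3 contributes

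$$q\cdot\tilde O\big(\sigma^{-2}+m^{3/4}m_L^{1/4}\big)\le\sigma^{-3/2-o(1)}+\sigma^{-(4+\gamma)/3-o(1)}.$$

This proves (10). ∎

### A.5 Proof of Theorem 1(b)

We use alternatives of the form $Q(U')$, where $U'$ has a positive density on $(0,1)$. If the $p$th quantile $u'$ of $U'$ is near $p$, this distribution lies in $\mathcal F$ and has $p$th quantile $Q(u')$.

*First term.* Let $U'$ be uniform on $(0,p+\sigma)$ with probability $p$, and uniform on $(p+\sigma,1)$ otherwise. The law $G$ of $Q(U')$ has quantile $\xi+s_F\sigma+O(\sigma^2)$, and $\mathrm{KL}(F\|G)\le d(p+\sigma,p)\sim\sigma^2/(2p(1-p))$. Wald's identity and data processing give

$$\mathsf E_FN\cdot d(p+\sigma,p)\ge\mathrm{KL}\big(\mathcal L_F(Y)\,\|\,\mathcal L_G(Y)\big).$$

The laws of $(Y-\xi)/\sigma$ converge to $\mathcal N(0,1)$ and $\mathcal N(s_F,1)$. By lower semicontinuity of relative entropy, the right side has limit inferior at least $s_F^2/2$. This gives the first term of (11), and also the second when $\gamma\le2$.

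*Second term.* We use the following lemma.

**Lemma 1** Let $F$ satisfy (F2) with $s_F>0$, and let $0<\kappa<1/4$. There is an $n_0$ with the following property. If $\sigma\le1$, $n\ge\max(n_0,\sigma^{-2})$, and $\varepsilon\le n^{-3/4-\kappa}/\sigma$, then every $(\sigma,\varepsilon)$-normalizer on $\mathcal F$ has

$$\mathsf P_F(N>n)\ge n^{-3/4-\kappa}/\sigma.$$

The same holds on $\mathcal F_0$ if $0<\xi<1$.

*Proof.* We build a path of nearby distributions along which the quantile oscillates faster than $n$ samples can follow. Set

$$r=\lceil1/\kappa\rceil,\quad h=n^{-1/2-\kappa},\quad a=n^{-3/4-\kappa/2},\quad u_i=p+ih+(-1)^ia\quad(0\le i\le r).$$

Then $h^2\ll a\ll h$ and $a^2/h=1/n$. Let $\Psi$ vanish outside $(p-h,p+(r+1)h)$ and interpolate linearly the values $\Psi(u_i)=-(-1)^ia$. For $0\le t\le rh$, define

$$g_t=1+\Psi'-t\chi,\qquad \chi=\tfrac2p\mathbf 1_{(0,p/2)}-\tfrac2{1-p}\mathbf 1_{((1+p)/2,1)}.$$

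For large $n$, $g_t$ is a density on $(0,1)$ with values in $[1/2,2]$, and $\int(g_t-1)^2=O(1/n)$. Near $p$ its distribution function is $u+\Psi(u)-t$. Let $\mathsf P_t$ describe sampling from $Q(U')$ with $U'\sim g_t$. At $t=ih$ the quantile is $Q(u_i)$.

Put $B(t)=\mathsf P_t(Y\le\xi,N\le n)$. Then $B(t)=\mathsf E_t\varphi(U'_1,\ldots,U'_n)$ for some $0\le\varphi\le1$ that does not depend on $t$. Therefore

$$B^{(r)}(t)=r!\;\mathsf E_t\Big[\varphi\sum_{|I|=r}\ \prod_{j\in I}\frac{-\chi(U'_j)}{g_t(U'_j)}\Big],$$

where $I$ ranges over subsets of $\{1,\ldots,n\}$. The products are bounded, and they are orthogonal because $\int\chi=0$. Cauchy–Schwarz gives $|B^{(r)}|=O(n^{r/2})$. Hence

$$\sum_{i=0}^r(-1)^i\binom riB(ih)=O((h\sqrt n)^r)=O(1/n).$$

Since $h/\sigma\le n^{-\kappa}$, condition (F2) shows that the normal target probabilities are

$$\Phi_i:=\Phi\Big(\frac{\xi-Q(u_i)}\sigma\Big)=\Phi\Big(-\frac{s_Fih}\sigma\Big)-(-1)^i\big(\phi(0)s_F+o(1)\big)\frac a\sigma,$$

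uniformly in $\sigma\in[n^{-1/2},1]$. In the same alternating sum, the first terms contribute $O((h/\sigma)^r)=O(1/n)$. The second terms contribute $-2^r(\phi(0)s_F+o(1))a/\sigma$. So $|B(ih)-\Phi_i|\ge ca/\sigma$ for some $i$.

This difference is at most $\varepsilon+\mathsf P_{ih}(N>n)$, and $\varepsilon=o(a/\sigma)$. Thus $\mathsf P_{ih}(N>n)\ge c'a/\sigma$.

For each fixed $b>1$, $(\int g_t^b)^n\le(1+C/n)^n$ is bounded. Hölder's inequality with $b=1+4/\kappa$ gives

$$\mathsf P_F(N>n)\ge c''(a/\sigma)^{1+\kappa/4}\ge c''\,n^{-3/4-3\kappa/4}/\sigma,$$

where we used $a/\sigma\ge1/n$. This proves the lemma for large $n$. ∎

For $\gamma>2$, apply the lemma with $\varepsilon=\sigma^\gamma$ and $n=\lfloor\sigma^{-(1+\gamma)/(3/4+\kappa)}\rfloor$. It gives $\mathsf E_FN\ge n\sigma^\gamma$. Letting $\kappa\downarrow0$ completes the proof of (11). ∎

### A.6 Proof of Proposition 4

*Domination.* We have $\psi(y)=\mathsf E\hat\psi(y)$, where the observable variable

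$$\hat\psi(y)=(1-2/\lambda)\,\phi_\tau(y-\hat\theta)\,\mathbf 1\{|y|\le2,\ y\text{ is cleared at some check}\}$$

is at most $\sqrt{\lambda+1}/(\sigma\sqrt{2\pi})$.

Suppose $|y-\xi|\le\lambda^{1/4}\sigma$. Then $\phi_\sigma(y-\xi)\ge e^{-\sqrt\lambda/2}/(\sigma\sqrt{2\pi})$. By (9) and Proposition 1,

$$\mathsf E\phi_\tau(y-\hat\theta)\le\phi_\sigma(y-\xi)+\tilde O(\sigma^{-1/2})\le(1+1/\lambda)\phi_\sigma(y-\xi),$$

and (14) follows.

Suppose $|y-\xi|>\lambda^{1/4}\sigma$. Clearing $y$ then requires the inequality in (13) at the point $\xi$. The fraction of the first $t$ variables $U$ that are at most $p$ lies in $[\hat F_t(\xi-),\hat F_t(\xi)]$. Chernoff's bound therefore gives $\mathsf P(tJ_t(\xi)\ge c)\le2e^{-c}$. A union bound over the checks yields

$$\psi(y)\le2\lambda^{-1}\sqrt{\lambda+1}\ \phi_\sigma(y-\xi),$$

which also implies (14).

*Operations on coins.* An $a$-coin is a Bernoulli$(a)$ variable. Any observable variable in $[0,1]$ with mean $a$ yields one. We use Theorem 1 of Huber (2016): given $C>1$, $\epsilon>0$, and independent $a$-coins with $Ca\le1-\epsilon$, one can generate a $Ca$-coin without knowing $a$, using at most $9.5C/\epsilon$ flips in expectation.

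As in Nacu and Peres (2005), this permits subtraction. If $a-b\ge\epsilon$ for a known $\epsilon>0$, form a $(1-a+b)/2$-coin by mixing, double it, and take the complement.

*A bounded unbiased estimate.* For each $\ell\ge1$, the bracketing rule with suitable parameters, clipped to $[0,1]$, gives a variable $\hat\xi_\ell$ whose mean $\bar\xi_\ell$ is within $2^{-\ell}/4$ of $\xi$ for all $F\in\mathcal F_0$. Then

$$a_\ell=\tfrac12(\bar\xi_{\ell+1}+2^{-\ell})-\tfrac12\bar\xi_\ell\in\big[\tfrac14\,2^{-\ell},\ \tfrac34\,2^{-\ell}\big],$$

so a $2^\ell a_\ell$-coin can be generated. Draw $\ell$ with probability $2^{-\ell}$ and let $B$ be this coin. Telescoping gives $\mathsf EB=(\xi-\bar\xi_1+1)/2$. Hence $\Xi=\hat\xi_1+2B-1$ has mean $\xi$ and satisfies $|\Xi|\le2$.

*Completion.* For fixed $y$ and independent copies $\Xi,\Xi'$, let

$$D=\frac{2y\Xi-\Xi\Xi'}{2\sigma^2},\qquad \Lambda=\frac{2(|y|+1)}{\sigma^2},\qquad \Gamma(y)=\phi_\sigma(y)e^{\Lambda}.$$

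Then $|D|\le\Lambda$ and $\phi_\sigma(y-\xi)=\phi_\sigma(y)e^{\mathsf ED}$. We now use Poisson thinning, as in Beskos, Papaspiliopoulos, and Roberts (2006). Flip a Poisson$(2\Lambda)$ number of $(\Lambda-\mathsf ED)/(2\Lambda)$-coins. No head appears with probability

$$e^{\mathsf ED-\Lambda}=\phi_\sigma(y-\xi)/\Gamma(y)\ge e^{-2\Lambda}.$$

On $[-2,2]$ we have $\Gamma(y)\ge e^{2/\sigma^2}/(\sigma\sqrt{2\pi})\ge\hat\psi(y)$, and $\hat\psi$ vanishes elsewhere. So a $\psi(y)/\Gamma(y)$-coin is also available.

By (14), the two coin probabilities differ by at least the known number $e^{-2\Lambda}/\lambda$, so they can be subtracted. The function $\Gamma$ is known and integrable. Propose $y$ from the density proportional to $\Gamma$, and accept it with the difference coin. This stops almost surely and has the required law. ∎

### A.7 Proof of Theorem 2

**(a)** A trial fails with probability $1-\int\psi$, which is the mass of $\phi_\sigma(\cdot-\xi)-\psi$. Exactness follows.

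Assume (F2). Whenever $F(y)$ is near $p$, continuity of $Q$ gives $Q(F(y))=y$, so

$$y-\xi=s_F(F(y)-p)+O((F(y)-p)^2).$$

With Pinsker's inequality this shows $v^*<\infty$. If $s_F>0$, letting $y\to\xi$ in (12) gives $v^*\ge v$. Clearly $v^*>0$.

Fix $c>v^*$, and let $t$ be the first multiple of $m$ above $c\sigma^{-2}$. For small $\sigma$ this is a checking time, and $\sigma^2t\to c$. For $y\in[0,1]\setminus\{\xi\}$, let $a_y=F(y)$ if $y<\xi$ and $a_y=F(y-)$ if $y>\xi$. One-sided limits in (12) give

$$d(a_y,p)\ge(y-\xi)^2/(2v^*).$$

The function $d(a,p)/(a-p)^2$ extends to a positive continuous function on $[0,1]$. In particular $|a_y-p|\ge c'|y-\xi|$.

Both $Y-\xi$ and $\|\hat F_t-F\|_\infty$ are $O_{\mathsf P}(\sigma)$. Uniformly over $y\in[0,1]$ with $|Y-y|>\lambda^{1/4}\sigma$, it follows that $|y-\xi|=(1+o_{\mathsf P}(1))|Y-y|$ and $J_t(y)=(1+o_{\mathsf P}(1))\,d(a_y,p)$. Hence

$$tJ_t(y)\ge\big(c/v^*-o_{\mathsf P}(1)\big)\frac{(Y-y)^2}{2\sigma^2}.$$

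The last fraction is at least $\sqrt\lambda/2$, which dominates $3\log\lambda$. With probability tending to one, the trial therefore succeeds using at most $\max(n,t)$ observations beyond the anchor. Thus $\sigma^2N\le c+o_{\mathsf P}(1)$. Together with (b), this gives the limit.

**(b)** Choose $y\in(0,1)$ with $c\,d(F(y),p)<(y-\xi)^2/2$, and a small $t>0$. Rescale the parts of $F$ on $(-\infty,y]$ and $(y,\infty)$ to masses $(1-t)p$ and $(1-t)(1-p)$, omitting a part that is null. Put the remaining mass at $y$.

The resulting $G$ has the unique quantile $y$, so $G\in\mathcal F_0$. It satisfies $dG\ge e^{-\ell}dF$ for a bounded function $\ell$ with $\mathsf E_F\ell=d(F(y),p)-\log(1-t)$.

Let $n=\lfloor c\sigma^{-2}\rfloor$ and $A=\{N\le n,\ |Y-\xi|\le t\}$. The law of large numbers and exactness under $G$ give

$$\mathsf P_F(A)\le e^{n(\mathsf E_F\ell+t)}\,\mathsf P_G(A)+o(1)\le\exp\Big(n(\mathsf E_F\ell+t)-\frac{(|y-\xi|-t)^2}{2\sigma^2}\Big)+o(1).$$

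This tends to zero if $t$ is small. Also $\mathsf P_F(|Y-\xi|>t)\to0$.

**(c)** For large $y$, the mixture $G_y$ that gives weight $p/2$ to $F$ and the rest to the point $y$ has the unique quantile $y$. An exact normalizer on $\mathcal F$ would satisfy

$$(p/2)^n\,\mathsf P_F(N\le n,Y\le n)\le\mathsf P_{G_y}(Y\le n)=\Phi((n-y)/\sigma).$$

Letting $y\to\infty$ shows that the probability on the left is zero for every $n$, a contradiction. The second claim follows by summing the bound of Lemma 1 with $\varepsilon=0$. ∎

### A.8 Proof of Theorem 3

**(a)** Couple each answer maximally with its normal counterpart until the first disagreement, and add the at most $R$ errors.

**(b)** Shifting the observations does not change the sample size of Algorithm 2. By Theorem 1, a query $(j,\varsigma)$ has expected sample size $(v_j/\varsigma^2+o(1))\delta^{-2}$, conditionally on the past. By (a) and boundedness, the expected number of queries of each type converges to its normal-theory value.

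**(c)** Randomizing between procedures shows that $C_\alpha$ is convex in $\alpha$. It is finite, and hence continuous on $(0,1)$. For $\alpha'<\alpha$, a transferred $\alpha'$-valid procedure is $(\delta,\alpha)$-valid for small $\delta$. By (b), the limit superior in (15) is at most $C_\alpha$.

For the converse, let $\pi_\delta$ be valid policies with $\delta^2\mathsf ET\le c$ along a sequence $\delta\to0$. We simulate them within a normal-theory procedure. Fix $\epsilon>0$ with $\alpha+2\epsilon<1$, and fix $0<\kappa<\alpha$.

*Alternatives.* For $\boldsymbol\nu$ in a bounded set, let $a_j(\boldsymbol\nu)=p-\delta(\nu_j-\mu_j)/s_{F_j}$. Let $G_j^{\boldsymbol\nu}$ be the law of $\delta\mu_j+Q_j(U')$, where $U'$ is uniform on $(0,p)$ with probability $a_j(\boldsymbol\nu)$ and uniform on $(p,1)$ otherwise. For small $\delta$, this law is in $\mathcal F$ and has quantile $\delta\nu_j+O(\delta^2)$. Also $G_j^{\boldsymbol\mu}=F_j(\cdot-\delta\mu_j)$.

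*Simulated batches.* A batch of $b=\lceil\kappa\delta^{-2}\rceil$ observations from $G_j^{\boldsymbol\nu}$ can be generated from a Binomial$(b,a_j(\boldsymbol\nu))$ count without knowing $\boldsymbol\nu$. To imitate the count, make the query $(j,\sqrt{v_j/\kappa})$, whose price is $\kappa$. From the answer $y$, take the integer in $[0,b]$ nearest to $b(p-\delta(y-\mu_j)/s_{F_j})$.

When the means are $\boldsymbol\nu$, the unrounded value is normal with mean $ba_j(\boldsymbol\nu)$ and variance $(1+o(1))bp(1-p)$. By the local de Moivre–Laplace theorem, the count is within $o(1)$ in total variation of Binomial$(b,a_j(\boldsymbol\nu'))$. This holds uniformly for bounded $\boldsymbol\nu$, both for $\boldsymbol\nu'=\boldsymbol\nu$ and for $\boldsymbol\nu'=(1+\sqrt\delta)\boldsymbol\nu$.

*The procedure.* It has three steps.

1. Query each system with $\varsigma=\kappa^{-1/2}$. Fix $r$ so that all $k$ errors are at most $r$ with probability at least $1-\kappa$.
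2. If every answer is within $r$ of its $\mu_j$, run $\pi_\delta$ on simulated batches, drawing a new batch for a system when its last one is exhausted. Adopt the policy's selection if it stops within $\kappa^{-1}\delta^{-2}$ samples. This takes at most $\kappa^{-2}+k$ batches.
3. In all other cases, run a fixed $\epsilon$-valid procedure with constant price $D_\epsilon$.

*Validity.* If $\|\boldsymbol\nu-\boldsymbol\mu\|_\infty>2r$, the error probability is at most $\kappa+\epsilon$. Otherwise, compare step 2 with sampling from $G^{\boldsymbol\nu'}$, where $\boldsymbol\nu'=(1+\sqrt\delta)\boldsymbol\nu$. A system more than $1$ behind under $\boldsymbol\nu$ is more than $\delta(1+\sqrt\delta)-O(\delta^2)>\delta$ behind under $G^{\boldsymbol\nu'}$. The error probability is therefore at most $\alpha+\epsilon+o(1)$, uniformly. For small $\delta$ the procedure is $(\alpha+2\epsilon)$-valid.

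*Price.* At $\boldsymbol\mu$, Markov's inequality shows that step 3 occurs with probability at most $\kappa+c\kappa+o(1)$. The expected price is at most

$$\kappa\sum_jv_j+c+k\kappa+D_\epsilon(1+c)\kappa+o(1).$$

Letting $\delta\to0$ and then $\kappa\to0$ gives $C_{\alpha+2\epsilon}\le c$. Letting $\epsilon\to0$ gives $C_\alpha\le c$, which proves (15). ∎
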